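\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\fM}{{\mathfrak M}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[Riccati synthesis with kernel-free memory]{Riccati synthesis for evolution equations with kernel-free memory of the inputs}
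\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49N10, 49N35, 93C23, 47B10}

\begin{abstract}
We study the finite horizon linear quadratic problem for a well-posed linear system whose input is obtained from the control through a bounded causal operator on $L^2$. This operator need not be a convolution, nor have a kernel. Under a summability condition on the effect of controls with short support, we obtain the optimal control in closed-loop form and prove existence and uniqueness for the Riccati equation, understood in integral form with the gain defined as a norm limit. We then show that this equation is solvable for every horizon and every memory operator if and only if the singular values of the input-output map satisfy $\sum_n s_n^2/n<\infty$ on every horizon.
\end{abstract}

\maketitle

\section{Introduction} \label{s:intro}
The subject of this paper is the linear quadratic (LQ) problem, on a bounded time interval, for the equation
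\begin{equation} \label{e:system}
w'=Aw+B\cM u
\end{equation}
in a Hilbert space, where the operator $\cM$ records the past of the control $u$. We ask how general $\cM$ may be if the optimal control is to be synthesized from the unique solution of a Riccati equation.

Acquistapace and Bucci \cite{ab-inputs} achieved such a synthesis for $\cM u=u+k*u$, with a scalar kernel $k\in L^2(0,T)$ and bounded control and observation operators. They include the history in the state, as in \cite{pandolfi,ab-state}, and arrive at three coupled quadratic equations. In \cite{ab-parabolic} they extended the result to analytic semigroups, unbounded control operators of parabolic type, and operator-valued $L^2$ kernels which commute with the semigroup. These two papers are the closest to the present one. Delays in the control have an older Riccati theory \cite{vinter-kwong,ichikawa,pritchard-salamon}, and a feedback formula for Volterra equations based on a Fredholm equation is given in \cite{pritchard-you}. For memoryless boundary control we refer to \cite{las-trig}, and to \cite{triggiani} for hyperbolic problems with a slightly smoothing observation.

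We assume no structure of $\cM$ besides boundedness and causality, and we allow unbounded control and observation operators. One quantitative hypothesis, \eqref{e:E} below, replaces the assumptions on the kernel and on the semigroup. The models of \cite{ab-inputs,ab-parabolic} satisfy it, and still do when the $L^2$ kernel is replaced by a measure or by a variable delay. Under this hypothesis we prove the feedback formula and the well-posedness of the Riccati equation, with no sign condition in the uniqueness statement (Theorem~\ref{t:main}). We then characterize the plants for which the synthesis is possible with \emph{every} memory operator (Theorem~\ref{t:sharp}). For the other plants it fails in a strong sense: on a suitable horizon, the optimal cost may be a singular function of the time at which the control is switched on.

The method is related to the triangular factorization of the Hessian of the cost. The use of factorization in LQ control is not new; see Milman \cite{milman} for systems with delays. Gohberg and Kre\u{\i}n \cite{gohberg-krein} factor positive invertible operators $I+W$ with $W$ in the Macaev ideal, that is, with $\sum_n s_n(W)/n<\infty$. Larson \cite{larson} showed that compactness of $W$ does not suffice, and Davidson and Huang \cite{davidson-huang} characterized special factorization along every nest by the Macaev condition. These results suggested the threshold in Theorem~\ref{t:sharp}, but our proofs do not use them. In particular, the Hessian need not be a compact perturbation of the identity, even in the setting of \cite{ab-inputs}. The main steps are
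\begin{itemize}
\item an exact formula for the change of a sampled feedback law under refinement of the time grid;
\item a passage to the limit along grids of doubly exponential size, a device borrowed from chaining \cite{talagrand};
\item a completion of squares for an arbitrary solution of the Riccati equation, in which an unwanted diagonal term is shown to vanish;
\item a triadic model problem which, combined with Baire's theorem, produces the singular optimal costs.
\end{itemize}

\subsection{The setting}
Let $H$, $U$, $V$, $Z$ be separable complex Hilbert spaces and let $T>0$. We write $\cU$, $\cV$, $\cZ$ for the $L^2$ spaces on $(0,T)$ with values in $U$, $V$, $Z$. Functions defined on a subinterval are extended by zero, and $\chi_{a,b}$ is multiplication by the indicator of $(a,b)$. For a bounded operator $W$, $s_n(W)$ is the distance from $W$ to the operators of rank less than $n$. If $W$ is compact, these are its singular values.

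\begin{assumptions}[\bf The plant and the memory] \label{a:basic}
\leavevmode
\begin{itemize}
\item[A1.] $A$ generates a $C_0$-semigroup on $H$ and $B\in\cL(V,[\cD(A^*)]')$. The formula
\[
w(t)=e^{(t-s)A}x+\int_s^t e^{(t-r)A}Bg(r)\,dr
\]
defines a bounded map $(x,g)\mapsto w$ from $H\times L^2(s,T;V)$ to $C([s,T];H)$.

\item[A2.] The plant has an output $y=\Psi_sx+Lg\in L^2(s,T;Z)$, with $\Psi_s$ and $L$ bounded, which is causal and time invariant. Its restriction to $(t,T)$ is the output produced by the data $w(t)$, $\chi_{t,T}g$ at the initial time $t$.

\item[A3.] $\cM\in\cL(\cU,\cV)$ is causal: if $u=0$ on $(0,t)$, then $\cM u=0$ on $(0,t)$.
\end{itemize}
\end{assumptions}

Conditions A1 and A2 describe a well-posed linear system \cite{staffans}, with input-output map $L\in\cL(\cV,\cZ)$. If $y=Cw$ with $C\in\cL(H,Z)$, then A2 follows from A1. An operator satisfying A3 will be called a \emph{memory operator}.

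Following \cite{ab-inputs}, we use the state space $Y_s=H\times L^2(0,s;U)$ at time $s$. Given $X=(x,\eta)\in Y_s$ and $u\in L^2(s,T;U)$, the plant receives the input $g=\chi_{s,T}\cM(\eta+u)$. The state at time $t$ and the output are
\[
X(t)=\big(w(t),\eta+\chi_{s,t}u\big)=S(t,s)X+\Gamma_tu,\qquad y=F_sX+Du.
\]
Here $S(t,s)X$ is the state obtained with $u=0$, while
\begin{gather*}
\Gamma_tu=\Big(\int_0^te^{(t-r)A}B(\cM u)(r)\,dr,\ \chi_{0,t}u\Big),\qquad \Gamma_t\in\cL(\cU,Y_t),\\
F_sX=\Psi_sx+L\chi_{s,T}\cM\eta,\qquad D=L\cM.
\end{gather*}
Restarting at time $t$ from $X(t)$ reproduces the trajectory and the output. In particular
\begin{equation} \label{e:restart}
F_tX(t)=\chi_{t,T}(F_sX+D\chi_{s,t}u),\qquad F_t\Gamma_t=\chi_{t,T}D\chi_{0,t}.
\end{equation}

\begin{problem}[\bf The optimal control problem] \label{p:lq}
For $s\in[0,T)$ and $X\in Y_s$, minimize over $u\in L^2(s,T;U)$ the cost
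\[
J_s(u,X)=\int_s^T\big(\|y(t)\|_Z^2+\|u(t)\|_U^2\big)\,dt .
\]
\end{problem}

For a partition $\sigma=\{t_0<\dots<t_k\}$ of a subinterval of $[0,T]$, let $|\sigma|$ be its mesh, let $\chi_i=\chi_{t_{i-1},t_i}$, and put $\omega(\sigma)=\max_i\|D\chi_i\|^2$. Define
\[
e_n=\inf\{\omega(\sigma)\colon \sigma \text{ is a partition of $[0,T]$ with at most $2^n$ cells}\}.
\]
Our hypothesis is
\begin{equation} \label{e:E} \tag{E}
\sum_{n\ge0}e_n<\infty .
\end{equation}
Every sufficiently short interval meets at most two cells of a given partition. Hence the weaker property $e_n\to0$ already implies that $\omega(\sigma)\to0$ as $|\sigma|\to0$.

It remains to say what the gain is when there are no kernels. In the setting of \cite{ab-inputs}, the gain applied to $X$ is the value at $p=t$ of the function $[\Gamma_t^*P(t)X](p)$, where $P(t)$ is the optimal cost operator; see Remark~\ref{r:kernel}. In general this function is only square integrable, and we define its trace by sampling.

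\begin{definition} \label{d:riccati}
Let $Q(t)\in\cL(Y_t)$ for $0\le t\le T$. For a partition $\sigma$ of $[s,T]$ set
\[
G^Q_{s,\sigma}(X,u)=\sum_i\chi_i\,\Gamma_{t_i}^*Q(t_i)X(t_i).
\]
We say that $Q$ \emph{has a gain} if, for each $s<T$, these operators converge in the norm of $\cL(Y_s\times L^2(s,T;U),L^2(s,T;U))$ as $|\sigma|\to0$. The limit is denoted by $G_s^Q$. We call $Q$ a \emph{solution of the Riccati equation} if it has a gain, $Q(T)=0$, and
\begin{equation} \label{e:RE}
(Q(s)X,X)=\int_s^T\Big(\|(F_sX)(t)\|_Z^2-\|G_s^Q(X,0)(t)\|_U^2\Big)dt
\end{equation}
for all $s<T$ and $X\in Y_s$.
\end{definition}

Equation \eqref{e:RE} is the counterpart of the classical integral Riccati equation
\[
Q(s)=\int_s^Te^{(t-s)A^*}\big[C^*C-Q(t)BB^*Q(t)\big]e^{(t-s)A}\,dt.
\]

\subsection{Main results}
The six statements below are numbered as in the main theorem of \cite{ab-inputs}.

\begin{theorem} \label{t:main}
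Let Assumptions~\ref{a:basic} and \eqref{e:E} hold, and let $s\in[0,T)$.
\begin{enumerate}
\item[\bf S1.] For every $X\in Y_s$, Problem~\ref{p:lq} has exactly one solution $\hat u$. The first component of the optimal state $\hat X(\cdot)$ belongs to $C([s,T];H)$.

\item[\bf S2.] The bounded operators $\Phi(t,s)X=\hat X(t)$ satisfy $\Phi(s,s)=I$ and $\Phi(t,s)=\Phi(t,r)\Phi(r,s)$ for $s\le r\le t\le T$.

\item[\bf S3.] The optimal cost is $(P(s)X,X)$, with a nonnegative self-adjoint operator
\[
P(s)=\begin{pmatrix}P_0(s)&P_1(s)\\P_1(s)^*&P_2(s)\end{pmatrix}\in\cL(Y_s).
\]

\item[\bf S4.] The family $P$, with $P(T)=0$, has a gain. Define $K_h(t)\in\cL(Y_t,U)$ by
\[
K_h(t)X=\frac1h\int_{t-h}^t[\Gamma_t^*P(t)X](p)\,dp .
\]
Along every trajectory we have
\begin{gather}
G_s^P(X,u)=\lim_{h\downarrow0}K_h(\cdot)X(\cdot)\quad\text{in }L^2(s,T;U), \label{e:trace}\\
J_s(u,X)=(P(s)X,X)+\|u+G_s^P(X,u)\|^2. \label{e:fundamental}
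\end{gather}
For each $d\in L^2(s,T;U)$ the closed-loop equation
\begin{equation} \label{e:loop}
u=-\lim_{h\downarrow0}K_h(\cdot)X(\cdot)+d
\end{equation}
has a unique solution $u\in L^2(s,T;U)$, which depends continuously on $(X,d)$. For $d=0$ it is the optimal control.

\item[\bf S5.] $P$ solves the Riccati equation. Suppose moreover that $B\in\cL(V,H)$ and $y=Cw$ with $C\in\cL(H,Z)$. Then, for $x,x'\in\cD(A)$ and $\eta,\eta'\in L^2(0,s;U)$, the limits
\[
K^0(\cdot)x=\lim_{h\downarrow0}K_h(\cdot)(x,0),\qquad K^1(\cdot)\eta=\lim_{h\downarrow0}K_h(\cdot)(0,\eta)
\]
exist in $L^2(s,T;U)$, the functions differentiated below are absolutely continuous on $[s,T]$, and almost everywhere
\begin{equation} \label{e:three}
\begin{aligned}
&\tfrac{d}{dt}(P_0x,x')+(P_0x,Ax')+(Ax,P_0x')+(Cx,Cx')=(K^0x,K^0x'),\\
&\tfrac{d}{dt}(P_1\eta,x')+(P_1\eta,Ax')+(B\cM\eta,P_0x')=(K^1\eta,K^0x'),\\
&\tfrac{d}{dt}(P_2\eta,\eta')+(P_1\eta,B\cM\eta')+(B\cM\eta,P_1\eta')=(K^1\eta,K^1\eta').
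\end{aligned}
\end{equation}

\item[\bf S6.] {\bf (Uniqueness)} Every solution in the sense of Definition~\ref{d:riccati} equals $P$. This remains true if \eqref{e:E} is weakened to $e_n\to0$.
\end{enumerate}
\end{theorem}

The next result makes the hypothesis easy to check.

\begin{proposition} \label{p:classes}
Under Assumptions~\ref{a:basic}, each of the following implies \eqref{e:E}.
\begin{itemize}
\item[(a)] There are $\gamma\in[0,1)$, $q\in[1,2)$ and $c$ such that, for all $g\in\cV$ and $u\in\cU$,
\[
\|(Lg)(t)\|\le c\int_0^t\frac{\|g(r)\|}{(t-r)^\gamma}\,dr\quad\text{a.e.},\qquad \|\cM u\|_{L^q}\le c\|u\|_{L^q}.
\]
\item[(b)] $y=Cw$, with $C\in\cL(H,Z)$ and $\sum_ns_n(C)^2/n<\infty$.
\item[(c)] $\sum_ns_n(L)^2/n<\infty$.
\end{itemize}
Moreover, $e_n\to0$ whenever $D$ is compact.
\end{proposition}

In (b) and (c) the memory operator is arbitrary. Our second theorem shows that (c) cannot be weakened.

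\begin{theorem} \label{t:sharp}
Let the plant satisfy A1 and A2 for all $T>0$, and let $L_T$ be its input-output map on $(0,T)$. The following are equivalent.
\begin{itemize}
\item[(i)] $\sum_ns_n(L_T)^2/n<\infty$ for every $T$.
\item[(ii)] Statements S1--S6 hold for every $T$, every $U$ and every memory operator.
\item[(iii)] For $U=\mathbb C$, the Riccati equation has a solution for every $T$ and every memory operator.
\end{itemize}
More precisely, let $U=\mathbb C$ and $0<\tau<T$, and suppose that $\sum_ns_n(L_{T-\tau})^2/n=\infty$. Let $\fM$ be the Banach space of compact operators $\cM\colon\cU\to\cV$ with $\cM=\chi_{\tau,T}\cM\chi_{0,\tau}$. For all $\cM$ in a dense $G_\delta$ subset of $\fM$ the Riccati equation has no solution, and the continuous nondecreasing functions
\begin{equation} \label{e:staircase}
t\longmapsto\min\{J_s(u,X)\colon u=0\text{ on }(s,t)\},\qquad s<T,\ X\in Y_s,
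\end{equation}
have derivative zero almost everywhere, although they are not all constant. If $x_0\in H$ satisfies $\chi_{\tau,T}L_T^*\Psi_0x_0\ne0$, the subset can be chosen so that \eqref{e:staircase} is not constant for $s=0$, $X=x_0$.
\end{theorem}

The assertion about \eqref{e:staircase} does not involve Definition~\ref{d:riccati}. It shows that $P$ cannot satisfy \eqref{e:RE}, together with its restarted form \eqref{e:RE-local} below, for any square integrable choice of the gain.

\begin{remarks} \label{r:examples}
(i) For bounded $B$ and $C$ the first inequality in (a) holds with $\gamma=0$. The second one holds for convolution with any operator-valued measure of finite variation. It also holds for $(\cM u)(t)=u(t-h(t))$ with $h\in C^1[0,T]$, $h\ge0$, $h'<1$, and for the mean $t^{-1}\int_0^tu$. The model of \cite{ab-inputs} is a special case of the first example.

(ii) Let $A$ generate an analytic semigroup on $\cH$, let $C\in\cL(\cH)$, and let $B_0$ be a control operator with $B_1=(\lambda_0-A)^{-\gamma}B_0\in\cL(U,\cH)$, $\gamma<1$. Take $V=\cH$, $B=(\lambda_0-A)^\gamma$, and the state space $H=([\cD(A^*)]',\cH)_{1/2,2}\supset\cH$. By maximal $L^2$ regularity \cite{bddm}, an initial datum in $H$ and a forcing term in $L^2(s,T;[\cD(A^*)]')$ give a solution in $L^2(s,T;\cH)\cap C([s,T];H)$, with continuous dependence. So A1, A2 and the first inequality in (a) hold, and all the memories in (i) are allowed. The model of \cite{ab-parabolic} is the case $\cM u=B_1u+k*B_1u$.

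For the heat equation on a smooth bounded domain $\Omega$, with distributed or Dirichlet boundary control and $C=I$ on $L^2(\Omega)$, more is true. There $L$ maps into a Sobolev space of positive order on $(0,T)\times\Omega$ \cite{las-trig}, so $s_n(L)$ decays like a power of $n$, and every memory operator is allowed.

(iii) Condition (b) needs no analyticity. For the wave equation on such a domain with Dirichlet boundary control, A1 holds in $H=L^2(\Omega)\times H^{-1}(\Omega)$ \cite{las-trig}. By Weyl's law, $C=[\log(2+|A|)]^{-\beta}$ satisfies (b) when $\beta>1/2$.

(iv) For the Schr\"odinger equation take $H=V=Z=L^2(\Omega)$, $A=i\Delta$ with Dirichlet conditions, $B=I$, and $C=[\log(2-\Delta)]^{-\beta}$ with $\beta\ge0$. On any given horizon, the synthesis holds for all memory operators exactly when $\beta>1/2$. Sufficiency follows from (b). Conversely, the input $g=\chi_{\tau,T}e^{\,\cdot A}x$ gives $(Lg)(t)=(t-\tau)_+e^{tA}Cx$. Hence $s_n(L_{T-\tau})\ge c\,s_n(C)$, and $(Lg,\Psi_0x)>0$ for $x\neq0$. For $\beta\le1/2$ and a given $x\ne0$, Theorem~\ref{t:sharp} thus provides arbitrarily small memory operators for which
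\[
t\longmapsto t\|Cx\|^2+(P_0(t)e^{tA}x,e^{tA}x)
\]
is a nonconstant singular function. In particular $q=2$ cannot be admitted in (a).

(v) We do not claim that \eqref{e:E} is necessary for an individual memory operator. Nor do we claim the continuity of $\hat u$, which is proved in \cite{ab-inputs,ab-parabolic} for their models. It fails already for $w'=a(t)u$ with a step function $a$.
\end{remarks}

\subsection{An overview}
Section~\ref{s:feedback} contains the proofs of S1--S4; hypothesis \eqref{e:E} enters in Proposition~\ref{p:limit}. Existence and uniqueness for the Riccati equation are proved in Sections~\ref{s:existence} and~\ref{s:uniqueness}, and Theorem~\ref{t:sharp} in Section~\ref{s:sharp}. Proposition~\ref{p:classes} is proved in the Appendix.

\section{The optimal control. Construction of the feedback} \label{s:feedback}
We first express the optimal cost through the uncontrolled output. We then compare the sampled feedback laws attached to different partitions and let the mesh tend to zero.

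\subsection{The optimal cost operator}
Put
\[
\Lambda_t=I+\chi_{t,T}D^*D\chi_{t,T}\ \text{ on }L^2(t,T;U),\qquad \Pi(t)=(I+D\chi_{t,T}D^*)^{-1}\ \text{ on }\cZ .
\]
For $f\in\cZ$, the functional $\|u\|^2+\|f+Du\|^2$ on $L^2(t,T;U)$ has the unique minimizer $-\Lambda_t^{-1}\chi_{t,T}D^*f$, and its minimum is $(\Pi(t)f,f)$. This gives S1 and S3, with
\begin{equation} \label{e:P}
\hat u=-\Lambda_s^{-1}\chi_{s,T}D^*F_sX,\qquad P(s)=F_s^*\Pi(s)F_s .
\end{equation}
By the restarting property,
\begin{equation} \label{e:bellman}
J_s(u,X)=\|\chi_{s,t}y\|^2+\|\chi_{s,t}u\|^2+J_t(\chi_{t,T}u,X(t)).
\end{equation}
Hence $\chi_{t,T}\hat u$ is optimal for the datum $\hat X(t)$, and S2 follows from the uniqueness of the minimizer.

The function $\Pi$ is nondecreasing and strongly continuous, with $0\le\Pi(t)\le\Pi(T)=I$. Since $D$ is causal, $\Pi(t)$ commutes with $\chi_{t,T}$ and is the identity on $L^2(0,t;Z)$.

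\subsection{Sampled feedback laws}
Fix $s$. For $f\in\cZ$, $u\in L^2(s,T;U)$ and $t\in[s,T]$ let
\[
f_t=f+D\chi_{s,t}u,\qquad z_t=\Pi(t)f_t,\qquad \varphi(t)=\|\chi_{s,t}u\|^2+(z_t,f_t).
\]
For a partition $\sigma$ of $[s,T]$ define the bounded linear map
\[
R_\sigma(f,u)=u+\sum_i\chi_iD^*z_{t_i}\in L^2(s,T;U).
\]

\begin{lemma} \label{l:step}
Let $s\le a<b\le T$ and $r=\chi_{a,b}(u+D^*z_b)$. Then
\begin{gather}
z_b-z_a=\Pi(a)Dr, \label{e:step-z}\\
\varphi(b)-\varphi(a)=\|r\|^2-(\Pi(a)Dr,Dr)=(\Lambda_a^{-1}r,r). \label{e:step-phi}
\end{gather}
\end{lemma}

\begin{proof}
Since $\Pi(a)^{-1}=\Pi(b)^{-1}+D\chi_{a,b}D^*$, we have
\[
\Pi(a)^{-1}z_b=f_b+D\chi_{a,b}D^*z_b=f_a+Dr,
\]
which is \eqref{e:step-z}. Let $v=\chi_{a,b}u$, so that $\chi_{a,b}D^*z_b=r-v$. Using \eqref{e:step-z} twice,
\[
(z_b,f_b)-(z_a,f_a)=(z_b,Dv)+(Dr,z_a)=(r-v,v)+(r,r-v)-(Dr,\Pi(a)Dr).
\]
Adding $\|v\|^2$ gives the first equality in \eqref{e:step-phi}. The second is the identity $\Lambda_a^{-1}=I-\chi_{a,T}D^*\Pi(a)D\chi_{a,T}$.
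\end{proof}

Summing \eqref{e:step-phi} over the cells of $\sigma$, we get the uniform bound
\begin{equation} \label{e:R-bound}
\|R_\sigma(f,u)\|^2\le(1+\|D\|^2)\big(\|u\|^2+\|f+Du\|^2\big).
\end{equation}

\begin{lemma} \label{l:refine}
Suppose that $\sigma'$ is obtained by dividing each cell of $\sigma$ into at most $2^m$ cells. Then $R_{\sigma'}=\Theta R_\sigma$ for an invertible operator $\Theta$ on $L^2(s,T;U)$ with
\[
\|\Theta^{\pm1}-I\|\le e^{m\omega(\sigma)}-1 .
\]
\end{lemma}

\begin{proof}
Let $m=1$, and let the cell $(a,c)$ be divided at $b$. On $(b,c)$ the functions $R_\sigma(f,u)$ and $R_{\sigma'}(f,u)$ agree. On $(a,b)$ their difference is, by \eqref{e:step-z},
\[
\chi_{a,b}D^*(z_c-z_b)=\chi_{a,b}D^*\Pi(b)D\chi_{b,c}R_\sigma(f,u).
\]
Thus $R_{\sigma'}=(I-N)R_\sigma$, where $N$ is the sum of the operators $\chi_{a,b}D^*\Pi(b)D\chi_{b,c}$ over the divided cells. The summands act in mutually orthogonal subspaces, so $\|N\|\le\omega(\sigma)$. Also $N^2=0$, whence $(I-N)^{-1}=I+N$. The general case takes $m$ such steps, during which $\omega$ does not increase.
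\end{proof}

\begin{proposition} \label{p:limit}
Assume \eqref{e:E}. As $|\sigma|\to0$, $R_\sigma$ converges in operator norm to a map $R$. There is an invertible $\Theta\in\cL(L^2(s,T;U))$ such that
\begin{equation} \label{e:R}
R(f,u)=\Theta\big(\Lambda_su+\chi_{s,T}D^*f\big).
\end{equation}
Furthermore,
\begin{equation} \label{e:phi}
\varphi(t)-\varphi(s)=\|\chi_{s,t}R(f,u)\|^2,\qquad s\le t\le T .
\end{equation}
\end{proposition}

\begin{proof}
{\bf 1.} Put $a_j=e_{2^j}+4^{-j}$ for $j\ge0$, and $a_{-1}=\|D\|^2$. Since $(e_n)$ is nonincreasing, \eqref{e:E} gives $\sum_j2^ja_j<\infty$. For $j\ge0$ choose a partition $\rho_j$ of $[s,T]$ with at most $2^{2^j}$ cells and $\omega(\rho_j)\le a_j$. Let $\sigma_{-1}=\{s,T\}$ and $\sigma_j=\rho_0\cup\dots\cup\rho_j$.

Let $\sigma$ be any partition of $[s,T]$. Lemma~\ref{l:refine} applies to the passage from $\sigma\cup\sigma_j$ to $\sigma\cup\sigma_{j+1}$, with $m=2^{j+1}$. The product of the resulting factors converges in norm, and so does the product of their inverses. Therefore $R_{\sigma\cup\sigma_j}\to\Theta_\sigma R_\sigma$ as $j\to\infty$, where $\Theta_\sigma$ is invertible and
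\[
\|\Theta_\sigma^{\pm1}-I\|\le e^{\vartheta(\sigma)}-1,\qquad \vartheta(\sigma)=\sum_{j\ge-1}2^{j+1}\min\{a_j,\omega(\sigma)\}.
\]
Call $R$ the limit obtained for $\sigma=\{s,T\}$. Since $R_{\{s,T\}}(f,u)=\Lambda_su+\chi_{s,T}D^*f$, formula \eqref{e:R} holds.

\smallskip\noindent
{\bf 2.} Suppose that $\sigma$ has at most $2^m$ cells. Lemma~\ref{l:refine} also gives
\[
\|R_{\sigma\cup\sigma_j}-R_{\sigma_j}\|\le(e^{ma_j}-1)\|R_{\sigma_j}\|\longrightarrow0\quad\text{as }j\to\infty .
\]
Hence $\Theta_\sigma R_\sigma=R$ for every $\sigma$, and so $\|R_\sigma-R\|\le(e^{\vartheta(\sigma)}-1)\|R\|$. When $|\sigma|\to0$ we have $\omega(\sigma)\to0$, and then $\vartheta(\sigma)\to0$ by dominated convergence.

\smallskip\noindent
{\bf 3.} If $t\in\sigma$, then \eqref{e:step-phi} yields
\[
\big|\varphi(t)-\varphi(s)-\|\chi_{s,t}R_\sigma(f,u)\|^2\big|\le\omega(\sigma)\|R_\sigma(f,u)\|^2 .
\]
Letting $|\sigma|\to0$ proves \eqref{e:phi}.
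\end{proof}

\subsection{The feedback formula}
\begin{proof}[Proof of statement S4]
{\bf 1.} Take $f=F_sX$ and put $\xi_t=\Gamma_t^*P(t)X(t)$. By \eqref{e:restart} and \eqref{e:P},
\begin{equation} \label{e:xi}
\xi_t=\chi_{0,t}D^*\chi_{t,T}z_t=\chi_{0,t}D^*(z_t-\chi_{0,t}y).
\end{equation}
Causality gives $\chi_iD^*\chi_{0,t_i}=\chi_iD^*\chi_i$. Hence
\begin{equation} \label{e:G-R}
u+G^P_{s,\sigma}(X,u)=R_\sigma(F_sX,u)-\sum_i\chi_iD^*\chi_iy,
\end{equation}
and the last sum has norm at most $\omega(\sigma)^{1/2}\|y\|$. By Proposition~\ref{p:limit}, $P$ has a gain, and
\begin{equation} \label{e:G}
u+G_s^P(X,u)=R(F_sX,u)=\Theta\Lambda_s(u-\hat u).
\end{equation}
Now \eqref{e:fundamental} is \eqref{e:phi} with $t=T$. Once \eqref{e:trace} is proved, \eqref{e:G} shows that \eqref{e:loop} has the unique solution $u=\hat u+(\Theta\Lambda_s)^{-1}d$.

\smallskip\noindent
{\bf 2.} Write $\kappa=G_s^P(X,u)$. By \eqref{e:xi}, $t\mapsto\xi_t$ is continuous with values in $\cU$, and $\xi_T=0$. Set $\xi_t=0$ for $t>T$, and choose a jointly measurable version of $\xi_t(p)$.

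For $\theta\in(0,h)$ let $\sigma_\theta$ be the partition of $[s,T]$ whose interior nodes are the points of $s+\theta+h\mathbb Z$ in $(s,T)$. As $\theta$ varies, the first point of this lattice to the right of $p$ is uniformly distributed on $(p,p+h)$. Therefore
\[
\frac1h\int_s^T\!\!\int_p^{p+h}\|\xi_t(p)-\kappa(p)\|^2\,dt\,dp=\frac1h\int_0^h\|G^P_{s,\sigma_\theta}(X,u)-\kappa\|^2\,d\theta\longrightarrow0 .
\]
By Fubini's theorem and Jensen's inequality, the function
\[
t\longmapsto\frac1h\int_{\max\{s,t-h\}}^t\big(\xi_t(p)-\kappa(p)\big)\,dp
\]
tends to zero in $L^2(s,T;U)$. The means $h^{-1}\int_{t-h}^t\kappa$ converge to $\kappa$ in the same space. The part of $K_h(t)X(t)$ coming from $p<s$ is present only for $t<s+h$, and its $L^2$ norm is at most $\sup_t\|\chi_{s-h,s}\xi_t\|$. This tends to zero because the set $\{\xi_t\}$ is compact. Thus \eqref{e:trace} holds.
\end{proof}

The same averaging, combined with \eqref{e:R-bound}, \eqref{e:xi} and \eqref{e:G-R}, gives
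\begin{equation} \label{e:Kh-bound}
\|K_h(\cdot)S(\cdot,s)X\|_{L^2(s,T;U)}\le c\|F_sX\|,
\end{equation}
with $c$ depending only on $\|D\|$.

\section{Proof of statement S5: existence for the Riccati equation} \label{s:existence}
Setting $u=0$ in \eqref{e:fundamental} shows that $P$ solves \eqref{e:RE}. To obtain \eqref{e:three}, we write a constant state as a superposition of uncontrolled trajectories.

\begin{proof}[Proof of \eqref{e:three}]
{\bf 1.} Let $X=(x,\eta)\in\cD(A)\times L^2(0,s;U)$, viewed as an element of $Y_t$ for every $t\ge s$. Put $b(r)=Ax+B(\cM\eta)(r)$, so that $b\in L^2(s,T;H)$. The variation of constants formula gives
\begin{equation} \label{e:constant}
X=S(t,s)X-\int_s^tS(t,r)(b(r),0)\,dr .
\end{equation}
Consider the absolutely continuous $\cZ$-valued function
\[
\phi_t=F_sX-\int_s^t\Psi_rb(r)\,dr .
\]
By \eqref{e:constant} and \eqref{e:restart}, $\phi_t$ equals $Cx$ on $(s,t)$ and $F_tX$ on $(t,T)$. Consequently
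\begin{equation} \label{e:phi-P}
\begin{aligned}
(\Pi(t)\phi_t,\phi_t)&=(t-s)\|Cx\|^2+(P(t)X,X),\\
(\Pi(t)\phi_t,\dot\phi_t)&=-\big(P(t)X,(b(t),0)\big).
\end{aligned}
\end{equation}

\smallskip\noindent
{\bf 2.} Let $R^0f=R(f,0)$. Partitions containing $r$ show that $G^P_r(X',0)=\chi_{r,T}R^0F_rX'$ for $r\ge s$ and $X'\in Y_r$. Apply $K_h(t)$ to \eqref{e:constant}. By \eqref{e:trace}, \eqref{e:Kh-bound} and dominated convergence, $K_h(\cdot)X$ converges in $L^2(s,T;U)$ to
\[
\kappa_X=R^0\phi_s+\int_s^T\chi_{r,T}R^0\dot\phi_r\,dr .
\]
This proves the existence of $K^0(\cdot)x$ and $K^1(\cdot)\eta$, whose sum is $\kappa_X$.

\smallskip\noindent
{\bf 3.} For a partition of $[s,t]$, formula \eqref{e:phi} with $u=0$ gives
\[
(\Pi(t_i)\phi_{t_i},\phi_{t_i})-(\Pi(t_{i-1})\phi_{t_{i-1}},\phi_{t_{i-1}})
=\|\chi_iR^0\phi_{t_{i-1}}\|^2+2\re\int_{t_{i-1}}^{t_i}(\Pi(t_i)\phi_r,\dot\phi_r)\,dr .
\]
If $r^+$ denotes the first node to the right of $r$, then
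\[
\sum_i\chi_iR^0\phi_{t_{i-1}}=\chi_{s,t}R^0\phi_s+\int_s^t\chi_{r^+,t}R^0\dot\phi_r\,dr\longrightarrow\chi_{s,t}\kappa_X
\]
as the mesh tends to zero. We sum over $i$ and pass to the limit, using the strong continuity of $\Pi$ and \eqref{e:phi-P}. The result is
\[
(P(t)X,X)-(P(s)X,X)=\int_s^t\Big(\|\kappa_X(r)\|^2-\|Cx\|^2-2\re\big(P(r)X,(b(r),0)\big)\Big)dr .
\]
Polarization in $X$ gives the three equations.
\end{proof}

\begin{remark} \label{r:kernel}
We check that the formulas of \cite{ab-inputs} are recovered. Let $B$ and $C$ be bounded, $V=U$, and $\cM u=u+k*u$ with $k\in L^2(0,T;\mathbb R)$. The operators $\ell(t,p)v=L\chi_{t,T}[k(\cdot-p)v]$ are norm continuous in $(t,p)$. By \eqref{e:P}, $P_1(t)$ and $P_2(t)$ have the kernels
\[
P_1(t,p)=\Psi_t^*\Pi(t)\ell(t,p),\qquad P_2(t,p,q)=\ell(t,q)^*\Pi(t)\ell(t,p).
\]
Moreover, for $p<t$,
\[
[\Gamma_t^*(x,\eta)](p)=B^*e^{(t-p)A^*}x+\int_p^tk(r-p)B^*e^{(t-r)A^*}x\,dr+\eta(p).
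\]
So $\Gamma_t^*P(t)X$ is continuous on $[0,t]$, and for every $t>0$
\[
\lim_{h\downarrow0}K_h(t)X=[B^*P_0(t)+P_1(t,t)^*]x+\int_0^t[B^*P_1(t,p)+P_2(t,p,t)]\eta(p)\,dp .
\]
Thus \eqref{e:loop} with $d=0$ is the feedback law of \cite{ab-inputs}, and \eqref{e:three} is the system of that paper tested against $\eta$ and $\eta'$. The optimal control equals $-\cM^*L^*\hat y$ on $[s,T]$, where $\hat y$ is the optimal output, so in this case it is continuous.

Uniqueness among uniformly bounded triples of kernels is elementary here. Let $d(t)$ be the supremum of the norms of the differences of two such solutions, over times in $[t,T]$. The mild form of the kernel equations and the Cauchy--Schwarz inequality give $d(t)^2\le c\int_t^Td(r)^2dr$, so $d=0$. Without kernels a different argument is needed.
\end{remark}

\section{Proof of statement S6: uniqueness for the Riccati equation} \label{s:uniqueness}
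In this section we use only Assumptions~\ref{a:basic} and $e_n\to0$. Let $Q$ be a solution and write $G_s=G_s^Q$. By \eqref{e:RE} the quadratic form of $Q(t)$ is real, so $Q(t)$ is self-adjoint. Partitions containing $t$ show that
\begin{equation} \label{e:consistent}
\chi_{s,t}G_s(X,u)=\chi_{s,t}G_s(X,\chi_{s,t}u),\qquad \chi_{t,T}G_s(X,u)=G_t(X(t),\chi_{t,T}u).
\end{equation}
Subtracting two instances of \eqref{e:RE}, we obtain
\begin{equation} \label{e:RE-local}
\big(Q(t)S(t,s)X,S(t,s)X\big)-(Q(s)X,X)=\|\chi_{s,t}G_s(X,0)\|^2-\|\chi_{s,t}F_sX\|^2 .
\end{equation}

\begin{proof}[Proof of statement S6]
{\bf 1.} Let $N_0=G_0(0,\cdot)\in\cL(\cU)$. By \eqref{e:consistent}, $N_0$ is causal and $G_a(0,u)=N_0u$ for $u\in L^2(a,T;U)$. For $a<b$ put
\[
\Delta_{a,b}=\chi_{a,b}\Gamma_b^*Q(b)\Gamma_b\chi_{a,b}.
\]
This is a diagonal block of $G^Q_{0,\sigma}(0,\cdot)$ whenever $(a,b)$ is a cell of $\sigma$. Since $Q$ has a gain,
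\begin{equation} \label{e:blocks}
\|\chi_{a,b}N_0\chi_{a,b}-\Delta_{a,b}\|\longrightarrow0\quad\text{uniformly as }b-a\to0 .
\end{equation}
Choose $h_0>0$ so that both this norm and $\|D\chi_{a,b}\|^2$ are at most $1/8$ when $b-a\le h_0$. As $Q(T)=P(T)$, it suffices to prove that $Q(b)=P(b)$ implies $Q(a)=P(a)$ when $0<b-a\le h_0$.

Fix such $a$ and $b$, and put $\chi=\chi_{a,b}$ and $N=\chi N_0\chi$. By \eqref{e:restart} and \eqref{e:P},
\begin{equation} \label{e:small}
0\le(P(b)\Gamma_bv,\Gamma_bv)\le\|\chi_{b,T}Dv\|^2,\qquad v\in L^2(0,b;U).
\end{equation}
Hence $\|\Delta_{a,b}\|\le1/8$ and $\|N\|\le1/4$.

\smallskip\noindent
{\bf 2.} Take $X\in Y_a$ and $u\in L^2(a,b;U)$, and set
\begin{gather*}
\kappa=\chi G_a(X,u)=\chi G_a(X,0)+Nu,\\
\mathcal J(X,u)=\|u\|^2+\|\chi y\|^2+(P(b)X(b),X(b)).
\end{gather*}
For a partition $\sigma$ of $[a,b]$ let
\[
N_\sigma=\sum_i\chi_iN\chi_i,\qquad \Delta_\sigma=\sum_i\Delta_{t_{i-1},t_i}.
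\]
Then $\|N_\sigma\|\le1/4$, and $\|N_\sigma-\Delta_\sigma\|=o(1)$ by \eqref{e:blocks}. Here and below $o(1)$ refers to $|\sigma|\to0$ and is uniform in $X$, $u$ and $i$.

Write $X_i=X(t_i)$, $u_i=\chi_iu$, and $X_i^-=S(t_i,t_{i-1})X_{i-1}=X_i-\Gamma_{t_i}u_i$. By \eqref{e:RE-local} and \eqref{e:consistent},
\[
(Q(t_i)X_i^-,X_i^-)-(Q(t_{i-1})X_{i-1},X_{i-1})=\|\chi_i(\kappa-Nu_i)\|^2-\|\chi_i(y-Du_i)\|^2 .
\]
On the other hand,
\[
(Q(t_i)X_i,X_i)-(Q(t_i)X_i^-,X_i^-)=2\re\big(\Gamma_{t_i}^*Q(t_i)X_i,u_i\big)-(\Delta_\sigma u_i,u_i).
\]
We add these identities and sum over $i$. By the definition of the gain, $\sum_i\chi_i\Gamma_{t_i}^*Q(t_i)X_i$ differs from $\kappa$ by $o(1)\|(X,u)\|$. Also $\|\sum_i\chi_iD\chi_i\|\le\omega(\sigma)^{1/2}=o(1)$. Completing the square, we find
\begin{equation} \label{e:square}
\mathcal J(X,u)=(Q(a)X,X)+\|u+\kappa-N_\sigma u\|^2+(\Delta_\sigma u,u)+o(1)\|(X,u)\|^2 .
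\end{equation}

\smallskip\noindent
{\bf 3.} We claim that $\|\Delta_\sigma\|=o(1)$. Let $\Xi=I+N-N_\sigma$ on $L^2(a,b;U)$. Since $\mathcal J(0,u)=\|u\|^2+(\Pi(b)Du,Du)$, formula \eqref{e:square} with $X=0$ says that
\begin{equation} \label{e:factor}
\Xi^*\Xi=I+\chi D^*\Pi(b)D\chi-\Delta_\sigma+o(1)
\end{equation}
in operator norm. Let $\chi_i^+=\chi_{t_i,b}$. The operator $\Xi$ leaves $L^2(t_i,b;U)$ invariant. Its restriction $\Xi_i$ to that space satisfies $\|\Xi_i^{-1}\|\le2$, because $\|\Xi-I\|\le1/2$.

Multiply \eqref{e:factor} by $\chi_i^+$ on the left and by $\chi_i$ on the right. The terms $I$ and $\Delta_\sigma$ disappear, and we get
\[
\Xi_i^*\,\chi_i^+N\chi_i=\chi_i^+D^*\Pi(b)D\chi_i+o(1)=o(1).
\]
Thus $\max_i\|\chi_i^+N\chi_i\|=o(1)$. Now apply \eqref{e:RE-local} on $[t_i,b]$ to the datum $\Gamma_{t_i}v$, where $v=\chi_iv$:
\[
(\Delta_\sigma v,v)=(P(b)\Gamma_bv,\Gamma_bv)+\|\chi_i^+Dv\|^2-\|\chi_i^+Nv\|^2 .
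\]
As $\Delta_\sigma$ is self-adjoint and block diagonal, this and \eqref{e:small} give
\[
\|\Delta_\sigma\|\le\omega(\sigma)+\max_i\|\chi_i^+N\chi_i\|^2=o(1).
\]

\smallskip\noindent
{\bf 4.} It follows that $\|N_\sigma\|=o(1)$ as well. In the limit, \eqref{e:square} becomes
\[
\mathcal J(X,u)=(Q(a)X,X)+\|(I+N)u+\chi G_a(X,0)\|^2 .
\]
Since $I+N$ is invertible, the minimum over $u$ of the right side is $(Q(a)X,X)$. By \eqref{e:bellman}, the minimum of the left side is $(P(a)X,X)$. Hence $Q(a)=P(a)$.
\end{proof}

\section{Proof of Theorem~\ref{t:sharp}: singular optimal costs} \label{s:sharp}
We construct small perturbations of the memory which concentrate the growth of \eqref{e:staircase} on a set of small measure. All controls in this section are scalar.

Consider a functional on $L^2(a,b)$ of the form
\[
\cE(u)=\|u\|^2+(Wu,u)+2\re(g,u),\qquad W\ge0 .
\]
The formula $\nu[\cE]((t,b))=-\min\{\cE(u)\colon u\in L^2(t,b)\}$ defines a finite positive measure on $(a,b)$ without atoms. Since $W\ge0$,
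\begin{equation} \label{e:tail}
\nu[\cE]((t,b))\le\|\chi_{t,b}\,g\|^2 .
\end{equation}
For a subinterval $\cI=(p,q)$ define the \emph{reduced functional} on $L^2(\cI)$ by
\[
\cE_\cI(u)=\min_{u'\in L^2(q,b)}\cE(u+u')-\min_{u'\in L^2(q,b)}\cE(u').
\]
It has the same form as $\cE$. The definitions show that $\nu[\cE_\cI]$ is the restriction of $\nu[\cE]$ to $\cI$, and that $(\cE_\cI)_{\cI'}=\cE_{\cI'}$ for $\cI'\subset\cI$.

\subsection{A model problem}
\begin{lemma} \label{l:model}
Let $(\alpha_j)$ be positive and nonincreasing, with $\sum_j\alpha_j/j=\infty$, and let $0<\varepsilon<1$. There are a finite rank operator $W\ge0$ on $L^2(0,1)$, with $s_j(W)\le\alpha_j$ for all $j$, and a finite union of intervals $\Sigma\subset(0,1)$, with $|\Sigma|=\varepsilon$, such that the functional $\cE(u)=\|u\|^2+(Wu,u)+2\re(1,u)$ satisfies
\[
\nu[\cE]\big((0,1)\setminus\Sigma\big)\le\varepsilon .
\]
\end{lemma}

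The idea is that successive reductions slowly rotate the phase of one component of the linear term. After half a turn, the constant $1$ has been reflected, up to a small error, into a function supported in $\Sigma$.

\begin{proof}
{\bf 1.} Let $m$ be a large integer. For $0\le n<m$ put $\epsilon_n=\beta\alpha_{3^{n+1}}$, with $\beta$ determined by
\[
\sum_{n<m}\epsilon_n=6\sqrt3\,\pi .
\]
Since $\sum_n\alpha_{3^n}=\infty$, both $\beta$ and $\delta:=\epsilon_0=\max_n\epsilon_n$ tend to zero as $m\to\infty$. We assume $\beta\le1$. All constants in the $O$-terms below are absolute.

Let $\cT_n$ be the family of triadic subintervals of $(0,1)$ of length $3^{-n}$. The three children of $\cI\in\cT_n$, from left to right, are $\cI_0,\cI_1,\cI_2$. Let $\Sigma$ be the union of the initial portions, of relative length $\varepsilon$, of the intervals in $\cT_m$. Set
\[
\rho=\varepsilon^{-1/2}\mathbf 1_\Sigma,\qquad \theta=\Big(\frac{1-\sqrt\varepsilon}2\Big)^{1/2},\qquad v=\frac{1-\rho}{2\theta},\qquad v^\perp=1-\theta v .
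\]
On each interval of $\cT_m$ the means of $v^2$, $v$ and $vv^\perp$ are $1$, $\theta$ and $0$, respectively. Moreover
\begin{equation} \label{e:reflection}
v^\perp+\theta v=1,\qquad v^\perp-\theta v=\rho .
\end{equation}
With $\zeta=e^{2\pi i/3}$, the functions
\[
\psi_\cI=|\cI|^{-1/2}\,v\sum_{k=0}^2\zeta^k\mathbf 1_{\cI_k},\qquad \cI\in\cT_n,\quad n<m,
\]
are orthonormal. Write $\epsilon_\cI=\epsilon_n$ for $\cI\in\cT_n$, and define $W=\sum_\cI\epsilon_\cI(\cdot,\psi_\cI)\psi_\cI$. The $3^n$ eigenvalues of generation $n$ occupy positions $j\le3^{n+1}$ in the nonincreasing list of eigenvalues. Hence $s_j(W)\le\alpha_j$.

\smallskip\noindent
{\bf 2.} Put $\langle u\rangle_\cI=|\cI|^{-1}\int_\cI uv$. We claim that for $\cI\in\cT_n$, $n\le m$, there are $c_\cI\ge0$ and $g_\cI\in\mathbb C$ such that
\begin{equation} \label{e:reduced}
\begin{split}
\cE_\cI(u)={}&\|u\|^2+2\re(v^\perp,u)+\sum_{\cI'\subseteq\cI}\epsilon_{\cI'}|(u,\psi_{\cI'})|^2\\
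&+|\cI|\Big(c_\cI|\langle u\rangle_\cI|^2+2\theta\re\big(g_\cI\overline{\langle u\rangle_\cI}\big)\Big),
\end{split}
\end{equation}
the sum being empty if $n=m$. For $\cI=(0,1)$ this holds with $c_\cI=0$ and $g_\cI=1$, by \eqref{e:reflection}.

Suppose that it holds for some $\cI\in\cT_n$, $n<m$. On $\cI_k$ write $u=u_kv+\tilde u_k$, where $u_k=\langle u\rangle_{\cI_k}$. The functions $\tilde u_k$, $v^\perp$ and $\psi_{\cI'}$ with $\cI'\subseteq\cI_k$ are all orthogonal to $v\mathbf 1_{\cI_k}$. Thus $\cE_\cI(u)$ is the sum of three terms, each depending on a single $\tilde u_k$, and of
\[
\frac{|\cI|}3\Big(\sum_k|u_k|^2+\sum_{k,l}M_{kl}u_l\bar u_k+2\theta\re\Big(g_\cI\sum_k\bar u_k\Big)\Big),\qquad M_{kl}=\frac{c_\cI+\epsilon_n\zeta^{k-l}}3 .
\]
To reduce to $\cI_k$ we set $u=0$ on the earlier children and minimize over the later ones. This gives \eqref{e:reduced} for $\cI_k$, with
\begin{equation} \label{e:recursion}
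\begin{aligned}
c_{\cI_k}&=M_{kk}-M_{k+}(I+M_{++})^{-1}M_{+k},\\
g_{\cI_k}&=g_\cI\big[1-M_{k+}(I+M_{++})^{-1}\mathbf e\big].
\end{aligned}
\end{equation}
Here $+$ stands for the set of indices $l>k$, and $\mathbf e$ is a column of ones. Since $M\ge0$, we have $0\le c_{\cI_k}\le M_{kk}$. The claim follows by induction.

\smallskip\noindent
{\bf 3.} Define $b_0=0$ and $b_{n+1}=(b_n+\epsilon_n)/3$. Then $0\le c_\cI\le b_n\le\delta/2$ for $\cI\in\cT_n$. Summing the recursion gives
\begin{equation} \label{e:sum-b}
\sum_{n<m}b_n=\frac12\sum_{n<m}\epsilon_n+O(\delta).
\end{equation}
In particular $\sum_{n<m}(b_n+\epsilon_n)=O(1)$ and $\sum_{n<m}(b_n+\epsilon_n)^2=O(\delta)$.

A point of $(0,1)$ with ternary digits $k_0,k_1,\dots$ determines intervals $\cI^n\in\cT_n$, with $\cI^{n+1}=(\cI^n)_{k_n}$. By \eqref{e:recursion}, the differences $d_n=b_n-c_{\cI^n}$ satisfy $d_0=0$ and
\[
0\le d_{n+1}\le\tfrac13d_n+O\big((b_n+\epsilon_n)^2\big).
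\]
Hence $\sum_nd_n=O(\delta)$. The second formula in \eqref{e:recursion} now gives
\[
g_{\cI^m}=\exp\Big(-\sum_{n<m}\xi_n+O(\delta)\Big),\qquad \xi_n=\frac13\sum_{k_n<l\le2}\big(b_n+\epsilon_n\zeta^{k_n-l}\big).
\]
Under Lebesgue measure the digits are independent and uniformly distributed. So the $\xi_n$ are independent, with means
\[
\frac19\big(3b_n+\epsilon_n(2\zeta^{-1}+\zeta^{-2})\big)=\frac{b_n}3-\frac{\epsilon_n}6-i\,\frac{\sqrt3}{18}\,\epsilon_n .
\]
By \eqref{e:sum-b} and the choice of $\beta$, the sum $\sum_n\xi_n$ has mean $-i\pi+O(\delta)$. It is bounded by an absolute constant, and its variance is $O(\delta)$. Therefore
\begin{equation} \label{e:half-turn}
\sum_{\cI\in\cT_m}|\cI|\,|g_\cI+1|^2=O(\delta).
\end{equation}

\smallskip\noindent
{\bf 4.} Let $\cI\in\cT_m$. By \eqref{e:reduced} and \eqref{e:reflection}, the linear term of $\cE_\cI$ is given by the function
\[
v^\perp+\theta g_\cI v=\rho+\theta(g_\cI+1)v .
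\]
The set $\cI\setminus\Sigma$ is a terminal subinterval of $\cI$, and $\rho$ vanishes on it. By \eqref{e:tail}, $\nu[\cE](\cI\setminus\Sigma)\le|\cI|\,|g_\cI+1|^2$. We sum over $\cI$, use \eqref{e:half-turn}, and take $m$ large.
\end{proof}

\subsection{Generic memory operators}
\begin{proof}[Proof of Theorem~\ref{t:sharp}]
We begin with the second part of the theorem. Write $L=L_T$ and $\lambda_j=s_j(L\chi_{\tau,T})^2$. By time invariance, $\sum_j\lambda_j/j=\infty$. All elements of $\fM$ are causal.

For $\cM\in\fM$ and $f\in\cZ$, let $\nu_f$ be the measure on $(0,\tau)$ associated with $\cE(u)=\|u\|^2+\|f+Du\|^2-\|f\|^2$. Then
\[
\nu_f((t,\tau))=\|f\|^2-(\Pi(t)f,f)\quad\text{for }t\le\tau,
\]
and $\Pi(t)=I$ for $t\ge\tau$. The function \eqref{e:staircase} is $(\Pi(t)f,f)$ with $f=F_sX$.

Let $\mathcal O(f,\varepsilon)$ be the set of those $\cM\in\fM$ for which some finite union of intervals $\Sigma$ satisfies $|\Sigma|<\varepsilon$ and $\nu_f((0,\tau)\setminus\Sigma)<\varepsilon$. It is open, because $\Pi(t)$ depends continuously on $\cM$. Steps 1 and 2 show that it is dense.

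\smallskip\noindent
{\bf 1.} Divide $(0,\tau)$ into $N$ equal cells, and let $\cM_0\in\fM$ be such that $\cM_0u$ depends only on the means of $u$ over these cells. By compactness, such operators are dense in $\fM$ as $N$ varies. Put $D_0=L\cM_0$, and fix $\delta>0$ and $\varepsilon'\in(0,1)$.

Apply Lemma~\ref{l:model} with $\varepsilon'$ and $\alpha_j=\frac14\delta^2\lambda_{3Nj}$; the series $\sum_j\alpha_j/j$ diverges because $(\lambda_j)$ is nonincreasing. Call $W$, $\Sigma_0$ and $\nu_0$ the resulting operator, set and measure. Transport $W$ to each cell by the unitary affine change of variables, and let
\[
\widetilde W=\sum_j\mu_j(\cdot,\phi_j)\phi_j,\qquad \mu_1\ge\mu_2\ge\dots,
\]
be the spectral decomposition of the direct sum of these $N$ copies. Then
\[
\mu_j\le\alpha_{\lceil j/N\rceil}\le\tfrac14\delta^2\lambda_{N+2j}.
\]

Choose unit vectors $g_j\in L^2(\tau,T;V)$ successively, so that $g_j$ is orthogonal to the earlier $g_i$, and $Lg_j$ is orthogonal to $f$, to the range of $D_0$, and to the earlier $Lg_i$. These are at most $N+2j-1$ linear conditions. Hence we may also require $\|Lg_j\|^2\ge\frac14\lambda_{N+2j}$. The finite rank operator
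\[
\cM_1=\sum_j\frac{\sqrt{\mu_j}}{\|Lg_j\|}\,(\cdot,\phi_j)\,g_j
\]
belongs to $\fM$, and $\|\cM_1\|\le\delta$. For $\cM=\cM_0+\cM_1$ the orthogonality relations give
\[
\cE(u)=\|u\|^2+(\widetilde Wu,u)+\|f+D_0u\|^2-\|f\|^2 .
\]

\smallskip\noindent
{\bf 2.} Let $\cI=(p,q)$ be one of the cells and let $e_\cI=|\cI|^{-1/2}\mathbf 1_\cI$. There is an operator $\Pi'$ with $0\le\Pi'\le I$ such that, for all $f'\in\cZ$,
\[
\min_{u'\in L^2(q,\tau)}\big(\|u'\|^2+(\widetilde Wu',u')+\|f'+D_0u'\|^2\big)=(\Pi'f',f').
\]
For $u\in L^2(\cI)$ we have $D_0u=(u,e_\cI)D_0e_\cI$. Since $\widetilde W$ does not couple different cells,
\[
\cE_\cI(u)=\|u\|^2+(\widetilde Wu,u)+c\,|(u,e_\cI)|^2+2\re(a\,e_\cI,u),
\]
with $c\ge0$ and $|a|\le\|D_0\|\,\|f\|$. Rescale $\cI$ to $(0,1)$, so that $e_\cI$ becomes $1$. The formula for the inverse of a rank one perturbation gives
\[
\nu[\cE_\cI]((t,1))=|a|^2\,\frac{\nu_0((t,1))}{1+c\,\nu_0((t,1))}.
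\]
The function $x\mapsto x/(1+cx)$ is increasing and $1$-Lipschitz on $[0,\infty)$, so $\nu[\cE_\cI]\le|a|^2\nu_0$. If $\Sigma$ is the union of the $N$ copies of $\Sigma_0$, we obtain
\[
|\Sigma|=\tau\varepsilon',\qquad \nu_f\big((0,\tau)\setminus\Sigma\big)\le N\|D_0\|^2\|f\|^2\varepsilon' .
\]
Thus $\cM\in\mathcal O(f,\varepsilon)$ when $\varepsilon'$ is small. Since $\delta$ was arbitrary, $\mathcal O(f,\varepsilon)$ is dense.

\smallskip\noindent
{\bf 3.} Intersect the sets $\mathcal O(f',1/n)$ over $n\ge1$ and over $f'$ in a countable dense subset of $\cZ$. By Baire's theorem the result is a dense $G_\delta$. For $\cM$ in this set, all these measures $\nu_{f'}$ are singular.

For an arbitrary $f\in\cZ$, the monotonicity of $\Pi$ gives $\nu_f\le2\nu_{f'}+2\nu_{f-f'}$. The absolutely continuous part of $\nu_f$ therefore has mass at most $2\|f-f'\|^2$ for each such $f'$, and so it vanishes. Hence every function \eqref{e:staircase} has derivative zero almost everywhere.

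\smallskip\noindent
{\bf 4.} The function \eqref{e:staircase} is constant only if $\hat u=0$, that is, only if $\chi_{s,T}D^*F_sX=0$. Take $s=\tau/2$ and $X=(0,\mathbf 1_{(0,s)})$, so that $F_sX=D\mathbf 1_{(0,s)}$. The function is then nonconstant provided that
\[
\big(L\cM\mathbf 1_{(0,s)},L\cM\mathbf 1_{(s,\tau)}\big)\ne0 .
\]
The left side is a continuous quadratic function of $\cM$ which does not vanish identically, so this condition defines an open dense set. Likewise, if $\chi_{\tau,T}L^*\Psi_0x_0\ne0$, the condition $\cM^*L^*\Psi_0x_0\ne0$ defines an open dense set. We intersect the $G_\delta$ of Step 3 with these sets.

For $\cM$ in the intersection, $D$ is compact, so $e_n\to0$ by Proposition~\ref{p:classes}. By Section~\ref{s:uniqueness}, a solution of the Riccati equation would equal $P$. Then \eqref{e:RE-local} would make every function \eqref{e:staircase} absolutely continuous, hence constant. This contradiction proves the second part of the theorem.

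\smallskip\noindent
{\bf 5.} Finally, (i) implies (ii) by Proposition~\ref{p:classes}(c) and Theorem~\ref{t:main}, and (ii) contains (iii). If the series in (i) diverges for the horizon $T_0$, the second part with $T=T_0+1$ and $\tau=1$ shows that (iii) fails.
\end{proof}

\appendix

\section*{Appendix. Proof of Proposition~\ref{p:classes}: verification of the hypothesis}

{\bf 1.} Assume (a). By interpolation, $\cM$ is bounded on all the Lebesgue spaces with exponent between $q$ and $2$. We may therefore take $q<2$ so close to $2$ that the exponent $p$ defined by $1/p=3/2-1/q$ satisfies $\gamma p<1$. If $u$ is supported in an interval of length $h$, the inequalities of Young and H\"older give
\[
\|Du\|_{L^2}\le c\,\|t^{-\gamma}\|_{L^p(0,T)}\|\cM u\|_{L^q}\le c'h^{1/q-1/2}\|u\|_{L^2}.
\]
Uniform partitions now show that $e_n$ decays geometrically.

\smallskip\noindent
{\bf 2.} Suppose that $D=D_1+D_2$ with $D_1$ of Hilbert--Schmidt class. For an orthonormal basis $(f_j)$ of $\cZ$,
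\[
\|D_1\chi_{a,b}\|_{HS}^2=\int_a^b\sum_j\|(D_1^*f_j)(t)\|^2\,dt .
\]
Dividing $[0,T]$ into $2^n$ cells on which this integral takes equal values, we find
\begin{equation} \label{e:split} \tag{$*$}
e_n\le2^{1-n}\|D_1\|_{HS}^2+2\|D_2\|^2 .
\end{equation}
If $D$ is compact, let $D_1$ consist of the first $2^n$ terms of its Schmidt expansion. Then \eqref{e:split} gives
\[
e_n\le4\cdot2^{-n}\sum_{j\le2^n}s_j(D)^2 .
\]
Hence $e_n\to0$ and $\sum_ne_n\le8\sum_js_j(D)^2/j$. Since $s_j(D)\le\|\cM\|s_j(L)$, this settles case (c) and the last assertion.

\smallskip\noindent
{\bf 3.} Assume (b). Let $\Gamma_t^0$ be the first component of $\Gamma_t$, so that $(Du)(t)=C\Gamma^0_tu$. By A1, $c_0=\sup_t\|\Gamma^0_t\|$ is finite. Let $C_1$ consist of the first $2^n$ terms of the Schmidt expansion of $C$, and put $(D_1u)(t)=C_1\Gamma^0_tu$. Then
\[
\|D_1\|_{HS}^2=\int_0^T\|C_1\Gamma^0_t\|_{HS}^2\,dt\le Tc_0^2\sum_{j\le2^n}s_j(C)^2,\qquad \|D-D_1\|^2\le Tc_0^2\,s_{2^n+1}(C)^2 .
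\]
As in Step 2, \eqref{e:split} gives $\sum_ne_n\le8Tc_0^2\sum_js_j(C)^2/j<\infty$. \qed

\end{document}
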